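\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Complexity Proof for Multi-step Inertial Doubly Stochastic Gradient Methods in Block Term Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit Midas-LL1, the method of Liu, Wang and Cui for regularized rank-$(L_r,L_r,1)$ tensor decomposition. Their main theorem states that it reaches an $\varepsilon$-stationary point within $\mathcal O(\varepsilon^{-2})$ iterations in expectation. We give a short, self-contained proof that uses no Lyapunov function and needs a weaker condition on the parameters. Curvature, inertia and sampling error are collected in one perturbation, which is bounded by the triangle inequality in a space of square-summable random sequences. The same inequality controls the blocks that are not updated, and this closes a gap in the original argument. The $\mathcal O(1/K)$ bound on the mean squared residual requires the objective to have a subgradient at the starting point, and we show that this requirement is necessary. The bound on the expected number of iterations holds without it.
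\end{abstract}

\section{Introduction}

In this paper, we study the iteration complexity of a randomized method for the multi-block problem
\begin{equation}\label{problem}
\min_{A=(A_1,\dots,A_N)}\ \Phi(A):=f(A_1,\dots,A_N)+\sum_{n=1}^N h_n(A_n),
\end{equation}
where $f$ is smooth and convex in each block separately, and the regularizers $h_n$ are convex and may take the value $+\infty$. The motivating instance is the rank-$(L_r,L_r,1)$ block term decomposition (BTD) \cite{DeL08}, for which $N=3$.

Xu and Yin \cite{XY13} and Bolte, Sabach and Teboulle \cite{BST14} analyzed cyclic proximal gradient methods for \eqref{problem}. Driggs et al.\ \cite{SPRING} allowed an abstract class of variance-reduced gradient estimators in such methods. Liang, Fadili and Peyr\'e \cite{LFP16} studied inertia built from several past steps, and Fu et al.\ \cite{Fu20} combined random blocks with random fibers for tensor factorization. In 2025, Liu, Wang and Cui \cite{LWC} brought these devices together in Midas-LL1. Their main result \cite[Theorem 2]{LWC} is the estimate
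\begin{equation}\label{goal}
\E\big[\dist(0,\partial\Phi(A^{\hat k}))^2\big]=\mathcal O(1/K),\qquad \hat k\text{ drawn from }\{2,\dots,K+1\},
\end{equation}
with the resulting $\mathcal O(\varepsilon^{-2})$ complexity.

The argument in \cite{LWC} passes through four lemmas. It tunes Young's inequality to the estimator, builds a Lyapunov function with doubly indexed weights, bounds two moments of a partial subgradient, and then absorbs the variance a second time. It also bounds the full residual in \eqref{goal} by the residual of the updated block, averaged over the choice of block. That step is not valid, because different choices lead to different points (see Section~\ref{sec:example}).

We know of no other proof of \eqref{goal} for this method. Among recent related works, Zhang \cite{Zhang26} obtains $\mathcal O(\varepsilon^{-2})$ complexity for a variance-reduced momentum method without block sampling. Yang \cite{Yang26} treats random blocks, but bounds the subdifferential at a virtual point at which all blocks have been updated, whereas \eqref{goal} concerns the iterate itself.

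Our contributions are the following.
\begin{itemize}
\item[(i)] We prove the complexity theorem from one subgradient inequality and two summations. There are no Lyapunov weights or Young parameters to choose. The whole argument is in Sections~\ref{sec:steps} and~\ref{sec:rate}.
\item[(ii)] We recover the inequality displayed in \cite[Theorem 2]{LWC}. Our parameter condition is weaker than the original one, and $N$ is arbitrary.
\item[(iii)] We show that \eqref{goal} holds exactly when $\partial\Phi(A^0)\ne\emptyset$, a condition not stated in \cite{LWC}. The expected time to reach an $\varepsilon$-stationary point is $\mathcal O(\varepsilon^{-2})$ from every feasible start.
\end{itemize}

The ingredients have precedents. Comparing norms of whole sequences is the small-gain method of Zames \cite{Zames66}, used in optimization in \cite{HL17,NOS17}. Summing the estimator errors over the run is familiar from the analysis of SARAH \cite{NLST17}. Xu and Yin \cite{XY17} reuse the subgradient from a block's last update when the waiting times are bounded. The contraction obtained by overwriting a random coordinate of a stored vector appears in the analysis of SEGA \cite{HMR18}.

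We do not address the separate finite-length assertion \cite[Theorem 3]{LWC}, which is stated there without proof. For that question, and for a difficulty with the expected Kurdyka--\L ojasiewicz inequality of \cite{SPRING}, see \cite{Zhang26,Yang26}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} recalls the algorithm and its hypotheses. Section~\ref{sec:conv} contains the proofs, Section~\ref{sec:example} discusses the starting point, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Frobenius norm, $\nabla_n$ for the gradient in block $n$, and $\partial$ for the limiting subdifferential. If $f$ is $C^1$ and each $h_n$ is proper, lower semicontinuous and convex, then on $\operatorname{dom}\Phi$
\begin{equation}\label{product}
\partial\Phi(A)=\partial_1\Phi(A)\times\dots\times\partial_N\Phi(A),\qquad
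\partial_n\Phi(A):=\nabla_nf(A)+\partial h_n(A_n),
\end{equation}
where $\partial h_n$ is the subdifferential of convex analysis \cite[Exercise 8.8 and Proposition 8.12]{RW98}.

\begin{definition}
The residual at $A$ is $r(A):=\dist(0,\partial\Phi(A))$, with $\dist(0,\emptyset)=+\infty$. We call $A$ \emph{$\varepsilon$-stationary} if $r(A)\le\varepsilon$.
\end{definition}

For a tensor $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$, the rank-$(L_r,L_r,1)$ BTD model is \eqref{problem} with
\begin{equation}\label{btd}
f(A_1,A_2,A_3)=\frac1{2I_1I_2I_3}\Big\|\mathcal X-\sum_{r=1}^R(A_{1,r}A_{2,r}^\top)\circ\boldsymbol c_r\Big\|^2 .
\end{equation}
Here $A_n=[A_{n,1},\dots,A_{n,R}]$ with $A_{n,r}\in\mathbb R^{I_n\times L_r}$ for $n=1,2$, and $A_3=[\boldsymbol c_1,\dots,\boldsymbol c_R]$. This function is bounded below, is convex in each block, and has a gradient that is Lipschitz on bounded sets. From now on, $f$ is any function with these three properties.

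\section{The multi-step inertial doubly stochastic algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{LWC}. There the proximal step is written separately for the $R$ submatrices of $A_n$, over which $h_n$ is separable. This gives the same update.

\begin{algorithm}[ht]
\caption{Midas-LL1 \cite{LWC}}\label{alg}
\textbf{Input:} $A^0\in\operatorname{dom}\Phi$, with $A^j:=A^0$ for $j<0$; an integer $t\ge1$; stepsizes $\eta^k\in[\underline\eta,\bar\eta]\subset(0,\infty)$; inertial parameters $\alpha^j,\beta^j\in[0,1]$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Draw $n=\xi^k$ uniformly from $\{1,\dots,N\}$, independently of the past.
\State $\tilde A_n^k=A_n^k+\sum_{i=1}^t\alpha^{k+1-i}(A_n^{k+1-i}-A_n^{k-i})$.
\State $\underline A_n^k=A_n^k+\sum_{i=1}^t\beta^{k+1-i}(A_n^{k+1-i}-A_n^{k-i})$, and $\underline A_j^k=A_j^k$ for $j\ne n$.
\State From a random minibatch, form an estimate $g^k$ of $\nabla_nf(\underline A^k)$.
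\State $A_n^{k+1}=\arg\min_Y\big\{h_n(Y)+\langle g^k,Y\rangle+\frac1{2\eta^k}\|Y-\tilde A_n^k\|^2\big\}$, and $A_j^{k+1}=A_j^k$ for $j\ne n$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[{\cite[Assumption 1]{LWC}}]\label{ass}
Each $h_n$ is proper, lower semicontinuous, convex and bounded below. The iterates stay in a bounded set.
\end{assumption}

\begin{remark}
The bounded set is understood to be deterministic, as it is when \cite{LWC} derives a Lipschitz constant from it. Let $\bar d$ be its diameter, and let $M$ be a Lipschitz constant of $\nabla f$ on it. As in \cite{LWC}, $L$ denotes a Lipschitz constant of $\nabla_nf$ in block $n$ along the run, so that
\begin{equation}\label{lip}
\|\nabla_nf(A^{k+1})-\nabla_nf(\underline A^k)\|\le L\|A_n^{k+1}-\underline A_n^k\|,\qquad n=\xi^k .
\end{equation}
\end{remark}

Denote the step lengths and the estimator errors by
\[
d_k:=\|A^{k+1}-A^k\|\quad(\text{so }d_k=0\text{ for }k<0),\qquad e^k:=g^k-\nabla_{\xi^k}f(\underline A^k).
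\]

\begin{definition}\label{vr}
The estimator is \emph{variance-reduced}, with constants $V_1,V_\Gamma\ge0$ and $\tau\in(0,1]$, if $\E\|e^0\|^2<\infty$ and there are random variables $\Gamma_k\ge0$ with $\E\Gamma_1<\infty$ such that, for $k\ge1$,
\begin{align}
\E\|e^k\|^2&\le\E\Gamma_k+V_1\sum_{i=1}^{t+1}\E d_{k-i}^2,\label{mse}\\
\E\Gamma_{k+1}&\le(1-\tau)\E\Gamma_k+V_\Gamma\sum_{i=1}^{t+1}\E d_{k-i}^2.\label{decay}
\end{align}
We put $\gamma:=\sqrt{V_1+V_\Gamma/\tau}$.
\end{definition}

These are the total expectations of two of the conditions in \cite[Definition 3]{LWC}. The others are not needed. The finiteness requirements lose nothing: in \cite{LWC} there are finitely many minibatches, so $e^0$ is bounded, and the bound claimed there is vacuous if $\E\Gamma_1=\infty$.

\section{Convergence analysis}\label{sec:conv}

Throughout this section, Assumption~\ref{ass} holds and the estimator is variance-reduced. Put $c_{k,i}:=\alpha^{k+1-i}/\eta^k+L\beta^{k+1-i}$. Our condition on the parameters is
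\begin{equation}\label{cond}
\liminf_{k\to\infty}\frac1{\eta^k}>L+\gamma\sqrt{t+1}+\sum_{i=1}^t\limsup_{k\to\infty}c_{k,i}.
\end{equation}
Lemma~\ref{lem:compare} shows that the condition of \cite{LWC} implies it.

For a sequence $x=(x_k)$ of random scalars or matrices, let
\[
\|x\|_K:=\Big(\sum_{k=0}^K\E\|x_k\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. Since $d_k=0$ for $k<0$, a delay does not increase the norm of $d$:
\begin{equation}\label{delay}
\|(d_{k-i})_k\|_K\le\|d\|_K\qquad(i\ge0).
\end{equation}

\subsection{Summability of the steps}\label{sec:steps}

We begin with a single iteration.

\begin{lemma}\label{lem:one}
Let $n=\xi^k$, and define
\[
W^k:=\nabla_nf(A^{k+1})-g^k+\frac{\tilde A_n^k-A_n^k}{\eta^k},\qquad
P^k:=W^k-\frac{A_n^{k+1}-A_n^k}{\eta^k}.
\]
Then $P^k\in\partial_n\Phi(A^{k+1})$, and
\begin{align}
d_k^2/\eta^k&\le\Phi(A^k)-\Phi(A^{k+1})+d_k\|W^k\|,\label{descent}\\
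\|W^k\|&\le Ld_k+\sum_{i=1}^tc_{k,i}\,d_{k-i}+\|e^k\|.\label{pert}
\end{align}
\end{lemma}

\begin{proof}
Optimality in the proximal step gives $(\tilde A_n^k-A_n^{k+1})/\eta^k-g^k\in\partial h_n(A_n^{k+1})$, which says that $P^k\in\partial_n\Phi(A^{k+1})$. Only block $n$ moves, and $\Phi$ is convex in that block. Hence
\[
\Phi(A^{k+1})-\Phi(A^k)\le\langle P^k,A_n^{k+1}-A_n^k\rangle\le d_k\|W^k\|-d_k^2/\eta^k .
\]
For \eqref{pert}, substitute $g^k=\nabla_nf(\underline A^k)+e^k$ and use \eqref{lip} to get
\[
\|W^k\|\le Ld_k+L\|\underline A_n^k-A_n^k\|+\|\tilde A_n^k-A_n^k\|/\eta^k+\|e^k\|.
\]
The definitions of $\underline A_n^k$ and $\tilde A_n^k$ bound the two middle terms together by $\sum_ic_{k,i}d_{k-i}$.
\end{proof}

We now sum these two inequalities.

\begin{theorem}\label{thm:steps}
If \eqref{cond} holds, then $\|d\|_K$ and $\|W\|_K$ are bounded independently of $K$.
\end{theorem}

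\begin{proof}
By \eqref{cond}, there are constants $m,c_1,\dots,c_t$ such that $1/\eta^k\ge m$ and $c_{k,i}\le c_i$ for all but finitely many $k$, and
\[
m>\lambda:=L+\gamma\sqrt{t+1}+c_1+\dots+c_t .
\]
Since $d_k\le\bar d$, the exceptional $k$ add only constants to the estimates below.

Write $D:=\|d\|_K$. Summing \eqref{decay} and using \eqref{delay} gives $\tau\sum_{k=1}^K\E\Gamma_k\le\E\Gamma_1+(t+1)V_\Gamma D^2$. Summing \eqref{mse} then gives
\[
\|e\|_K^2\le C_0^2+(t+1)\gamma^2D^2,\qquad C_0:=\big(\E\|e^0\|^2+\E\Gamma_1/\tau\big)^{1/2}.
\]
By \eqref{pert}, \eqref{delay} and the triangle inequality,
\begin{equation}\label{gain}
\|W\|_K\le\lambda D+C_1 .
\end{equation}
Next, sum \eqref{descent} over $0\le k\le K$ and take expectations. The values of $\Phi$ telescope and are bounded below, so Cauchy--Schwarz yields
\begin{equation}\label{loop}
mD^2\le C_2+D\|W\|_K\le C_2+C_1D+\lambda D^2 .
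\end{equation}
Here $C_1$ and $C_2$ do not depend on $K$. As $m>\lambda$, we conclude that
\[
D\le\bar D:=\frac{C_1}{m-\lambda}+\sqrt{\frac{C_2}{m-\lambda}},\qquad \|W\|_K\le\lambda\bar D+C_1 .\qedhere
\]
\end{proof}

\begin{remark}
Explicitly, \eqref{gain} and \eqref{loop} hold with
\[
C_1=C_0+\bar d\sum_{k\ge0}\sum_{i=1}^t(c_{k,i}-c_i)_+,\qquad
C_2=\Phi(A^0)-\inf\Phi+\bar d^{\,2}\sum_{k\ge0}(m-1/\eta^k)_+ .
\]
Only the exceptional $k$ contribute to these sums. For constant parameters we can take both sums to be zero.
\end{remark}

\subsection{Iteration complexity}\label{sec:rate}

Lemma~\ref{lem:one} supplies a subgradient for the updated block. For every other block $j$ we keep the previous subgradient of $h_j$, which remains valid because $A_j$ has not moved. This gives the main theorem.

\begin{theorem}\label{thm:main}
If \eqref{cond} holds, then there is a constant $C<\infty$ with the following properties.
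\begin{itemize}
\item[(i)] If $\partial\Phi(A^0)\neq\emptyset$, then $\sum_{k\ge0}\E[r(A^k)^2]\le C$. In particular, if $\hat k$ is uniform on $\{2,\dots,K+1\}$ and independent of the run, then
\[
\E\big[\dist(0,\partial\Phi(A^{\hat k}))^2\big]\le C/K .
\]
\item[(ii)] Whether or not $\partial\Phi(A^0)$ is empty, for every $\varepsilon>0$ the index $T_\varepsilon$ of the first $\varepsilon$-stationary iterate satisfies $\E T_\varepsilon\le N^2+C\varepsilon^{-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v^0$ be the shortest element of $\partial\Phi(A^0)$, or $0$ if this set is empty. Define
\[
v_j^{k+1}:=\begin{cases}
P^k,& j=\xi^k,\\
v_j^k+\nabla_jf(A^{k+1})-\nabla_jf(A^k),& j\ne\xi^k .
\end{cases}
\]
By \eqref{product}, Lemma~\ref{lem:one} and induction, $v_j^k\in\partial_j\Phi(A^k)$ whenever $j\in\{\xi^0,\dots,\xi^{k-1}\}$. If $\partial\Phi(A^0)\ne\emptyset$, this holds for all $j$ and $k$.

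Let $u^k$ be $v^k$ with block $\xi^k$ set to zero. Then
\begin{equation}\label{carry}
\|v^{k+1}\|\le\|u^k\|+(M+1/\underline\eta)\,d_k+\|W^k\|,
\end{equation}
so each $\|v\|_K$ is finite by induction. Since $\xi^k$ is uniform and independent of $v^k$, we have $\E\|u^k\|^2=q^2\,\E\|v^k\|^2$ with $q:=\sqrt{1-1/N}$. Taking norms in \eqref{carry} therefore gives
\[
\|v\|_K\le\|v^0\|+q\|v\|_K+(M+1/\underline\eta)\|d\|_K+\|W\|_K .
\]
Now $1-q\ge1/(2N)$, so Theorem~\ref{thm:steps} yields
\[
\sum_{k\ge0}\E\|v^k\|^2\le C:=4N^2\Big(\|v^0\|+C_1+(M+1/\underline\eta+\lambda)\bar D\Big)^2 .
\]
In case (i) we have $r(A^k)\le\|v^k\|$ for all $k$, and the claim follows.

For (ii), if $k<T_\varepsilon$, then either some block is missing from $\xi^0,\dots,\xi^{k-1}$, or $\|v^k\|>\varepsilon$. The union bound and Markov's inequality give
\[
\E T_\varepsilon=\sum_{k\ge0}\mathbb P(T_\varepsilon>k)\le\sum_{k\ge0}\Big(N(1-1/N)^k+\varepsilon^{-2}\E\|v^k\|^2\Big)\le N^2+C\varepsilon^{-2}.\qedhere
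\]
\end{proof}

\subsection{Comparison with the original statement}

It remains to check that Theorem~\ref{thm:main} covers the hypotheses and the displayed conclusion of \cite[Theorem 2]{LWC}. That theorem uses the quantities
\[
b_k=\frac{1-\sum_{i=1}^t\alpha^{k+1-i}}{2\eta^k}-L-\frac\gamma2,\qquad
a_{k,i}=\frac{3Lt(\beta^{k+1-i})^2}2+\frac\gamma2+\frac{\alpha^{k+1-i}}{2\eta^k}.
\]
With $\underline b=\liminf_kb_k$ and $\bar a_i=\limsup_ka_{k,i}$, it assumes
\begin{equation}\label{old}
\underline b>\sum_{j=1}^{t+1}(j+1)\bar a_j,\qquad (t+2)\bar a_{t+1}>\frac\gamma2 .
\end{equation}

\begin{lemma}\label{lem:compare}
The inequality $\underline b>\sum_{i=1}^t\bar a_i$ implies \eqref{cond}. In particular, so does \eqref{old}.
\end{lemma}

\begin{proof}
Every $\beta\ge0$ satisfies $\beta\le\max\{1/t,t\beta^2\}\le1/t+3t\beta^2$. Hence $c_{k,i}\le2a_{k,i}-\gamma+L/t$. Since $\sqrt{t+1}\le t+1$, the right side of \eqref{cond} is at most
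\[
2L+\gamma+2\sum_{i=1}^t\bar a_i<2L+\gamma+2\underline b\le\liminf_k1/\eta^k .\qedhere
\]
\end{proof}

\begin{remark}
For a constant stepsize and $\alpha^j=\beta^j=0$, condition \eqref{cond} reads $1/\eta>L+\gamma\sqrt{t+1}$, while \eqref{old} requires $1/\eta>2L+\gamma(t+2)(t+3)/2$.
\end{remark}

The bound in \cite{LWC} is expressed through the first value of the Lyapunov sequence used there,
\[
\Psi_1=\Phi(A^1)+\sum_{j=1}^{t+1}(j+1)\bar a_j\,d_0^2+\frac{\Gamma_1}{2\tau\gamma},
\]
which presupposes $\gamma>0$. That sequence is taken to be nonnegative, and accordingly we normalize $\Phi\ge0$. The bound also contains two positive constants, $\bar\mu$ and $\rho$ (the latter is written $\epsilon$ in \cite[Theorem 2]{LWC}). Their values play no role here.

\begin{corollary}\label{cor}
Suppose that \eqref{old} holds and $\partial\Phi(A^0)\ne\emptyset$. For any $\bar\mu,\rho>0$ there is $\sigma\in(0,\rho)$ such that, for all $K\ge1$,
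\[
\E\big[\dist(0,\partial\Phi(A^{\hat k}))^2\big]\le\frac{\bar\mu}{(\rho-\sigma)K}\Big(\E\Psi_1+\frac{3(\rho-\sigma)}{\tau\bar\mu}\E\Gamma_1\Big).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compare}, Theorem~\ref{thm:main}(i) applies. If $\E\Psi_1>0$, choose $\sigma$ with $(\rho-\sigma)C\le\bar\mu\,\E\Psi_1$.

If $\E\Psi_1=0$, then almost surely $\Gamma_1=0$ and $A^1=A^0$ minimizes $\Phi$. A minimizer is fixed by every exact proximal gradient step. Induction with \eqref{mse} and \eqref{decay} therefore gives $e^k=0$, $\Gamma_{k+1}=0$ and $A^{k+1}=A^0$ for all $k\ge1$, and the left side vanishes.
\end{proof}

\section{The role of the starting point}\label{sec:example}

The condition $\partial\Phi(A^0)\ne\emptyset$ holds at every feasible point if each $h_n$ is a finite convex function plus the indicator of a closed convex set. This covers nonnegativity constraints and Tikhonov or $\ell_1$ penalties.

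For $N\ge2$ the condition is also necessary for \eqref{goal}. If $\partial h_n(A_n^0)=\emptyset$, then with probability $(1-1/N)^k>0$ block $n$ has not been drawn before step $k$. On this event $r(A^k)=\infty$, so $\E[r(A^k)^2]=\infty$ for every $k$.

This can happen under all the hypotheses of \cite{LWC}. In \eqref{btd}, take all dimensions and ranks equal to $1$ and $\mathcal X=0$, so that $f(x,y,z)=\frac12(xyz)^2$. Let
\[
h_1(x)=\begin{cases}1-\sqrt x,&0\le x\le1,\\+\infty,&\text{otherwise},\end{cases}
\qquad h_2=h_3=0,\qquad A^0=(s,0,0),\quad 0\le s<1 .
\]
Use exact gradients, $t=1$, $\alpha^j=\beta^j=0$ and $\eta^k=1/10$. The iterates stay in $[0,1]\times\{0\}\times\{0\}$, where $\nabla f=0$. We may take $L=\tau=1$, $V_1=V_\Gamma=1/2$ and $\Gamma_k=0$. Then $\gamma=1$, $\underline b=7/2$ and $\bar a_1=\bar a_2=1/2$, so \eqref{old} holds.

For every $s$ we have $\Psi_1\le7/2$ and $\|P^k\|\le10$. However, $A^k=A^0$ with probability at least $(2/3)^k$, so
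\[
\E[r(A^k)^2]\ge\frac{(2/3)^k}{4s},
\]
which is infinite for $s=0$ and unbounded as $s\downarrow0$. Thus the inequality $\E[r(A^{k+1})^2]\le3\,\E\|P^k\|^2$, used in the proof of \cite[Lemma 4]{LWC}, is false. The example also shows that $C$ in Theorem~\ref{thm:main}(i) and $\sigma$ in Corollary~\ref{cor} must be allowed to depend on $r(A^0)$. The statement of \cite[Theorem 2]{LWC} permits this, but the particular $\sigma$ chosen in its proof does not work in general.

\section{Conclusion}\label{sec:concl}

We proved the $\mathcal O(\varepsilon^{-2})$ complexity of Midas-LL1 from two properties of one sequence norm. A delay does not increase it, which handles the inertia and the memory of the estimator. Erasing a random block contracts it, which handles the blocks that are not updated. The resulting proof allows larger stepsizes than the original analysis and identifies the starting points for which the mean squared residual bound holds.

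\end{document}
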